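# Optimal Rank, Sampling and Network Size for Principal-Part Learning of Dirichlet-to-Neumann Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dirichlet-to-Neumann (DtN) map of a planar curve is the sum of the Fourier multiplier $|D|$ and a remainder that depends on the curve. Principal-Part Decomposed Neural Operators (PPDNO) apply the multiplier by FFT and learn the remainder. Their existing error bound assumes regularity of the remainder kernel and leaves the network and statistical errors unestimated. We remove the assumption and determine the optimal approximation rates over $C^n$ curves for every real $n>1$. For data in $H^n$, uniform accuracy $\varepsilon$ requires the rank, the number of boundary nodes, and the number of nonzero weights each to be at least of order $\varepsilon^{-1/(n-1)}$. One ReLU PPDNO attains all three bounds, the last up to logarithmic factors. We also find the exact rank rates for fixed and geometry-dependent trunks, and prove an explicit algebraic rate for empirical risk minimization.

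## 1 Introduction

The DtN map returns the normal derivative of a harmonic function from its boundary values. When it is needed on many domains, one may replace repeated boundary integral solves by a network that takes the geometry as an input. In this work, we ask how large that network must be.

Ling, Ying & Zhou (2026) introduced PPDNO on the basis of the splitting
$$\Lambda_X=|D|+\mathcal R_X, \tag{1}$$
where $X$ parameterizes the boundary. Assuming that the kernel of $\mathcal R_X$ is uniformly $C^m$, they obtain a rank-$r$ error $O(r^{-m})$. Their full-map bound (their Theorem 5.3) adds discretization errors, a network error $E_{\rm net}$, and a uniform deviation $\Delta_N$. The last two terms are not estimated, so the bound gives no rate in the number of weights or training examples.

Our key observation is that only a hyperbolic cross of matrix entries of $\mathcal R_X$ matters, and that all of these entries can be computed from the curve at nearly linear cost. In the other direction, $\mathcal R_X$ acts explicitly on the powers of $X$, which yields matching lower bounds.

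We make three contributions. First, we derive the regularity of the remainder from that of the curve and determine its exact rank rates. Second, as our main result, we bound the full-map error from above and below in terms of rank, nodes, and network size. Third, we obtain a training bound with an explicit rate in the sample size. All results concern the interior Laplace problem and use the PPDNO form unchanged.

## 2 Related Work

**Regularity of DtN Maps.** The smoothing property on $C^\infty$ curves is classical (Edward, 1993). Causley (2022) studies finite smoothness in connection with Steklov eigenvalues. For graphs, Alazard, Burq & Zuily (2014) and Alazard & Delort (2015) prove Lipschitz and tame estimates. Theorem 5.1 is of the same kind and serves mainly as a tool. It rests on commutator estimates going back to Calderón (1965) and Bajšanski & Coifman (1967).

**Operator Learning on Varying Geometries.** For holomorphic operators, Herrmann, Schwab & Zech (2024) prove the worst-case rate $W^{-\min\{s-1,t\}+\delta}$ with $W$ weights, where $s$ and $t$ measure excess input and output smoothness. Harbrecht & Schwab (2026) apply this approach to shapes. With a Sobolev base space contained in $C^1$, direct use of that rate on $C^n$ curves gives an exponent below $n-5/2$. We obtain $n-1$ and show that it is optimal.

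The closest result on boundary operators is due to Choi, Han & Lim (2026), who approximate Neumann–Poincaré operators using the same logarithmic difference quotient as (3) below. They attain the optimal error for a Fourier cutoff $K$ with $O(K^2\log^2K)$ neurons. As they note, their lower bound concerns the cutoff and not the number of parameters. Our operator and norms differ from theirs. Our networks have nearly linear size, and our lower bounds cover arbitrary trunks and the number of weights. Kow et al. (2026) give upper bounds for DtN maps with varying conductivity on a fixed domain.

**Fast Solvers and Their Emulation.** Our construction borrows several ideas. Hyperbolic crosses were used for integral equations by Pereverzev (1991) and for learning a single linear operator by Jin et al. (2023). Fast boundary integral solvers go back to Rokhlin (1985). Craig & Sulem (1993) expand DtN maps into multiplications and convolutions; our expansion needs no smallness of the geometry. Emulating a solver by a network is an established technique (Kovachki, Lanthaler & Mishra, 2021). The statistical step is a standard covering argument, as in Schmidt-Hieber (2020).

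## 3 Background

Identify $\mathbb R^2$ with $\mathbb C$ and give $\mathbb T=\mathbb R/2\pi\mathbb Z$ its normalized measure. Write $e_k(t)=e^{ikt}$, $D=-i\partial$, and $d(s,t)=|e^{is}-e^{it}|$. Let $P_K$ and $P_-$ be the projections onto the frequencies $|k|\le K$ and $k<0$. The operator norm from $H^a(\mathbb T)$ to $H^b(\mathbb T)$ is $\|\cdot\|_{a\to b}$. Real operators are extended complex-linearly, which preserves ranks and changes the norms below by at most a factor of two.

### 3.1 Dirichlet-to-Neumann Maps

For real $n>1$, let $\mathcal A_n=\mathcal A_n(M,c_1)$ consist of the counterclockwise curves $X:\mathbb T\to\mathbb C$ with
$$\|X\|_{C^n}\le M,\qquad |X(s)-X(t)|\ge c_1d(s,t).$$
For noninteger $n$, $C^n$ is the Hölder space. This is the class of Ling et al., with the speed bound $|X'|\ge c_1$ implied by the second condition. For lower bounds we assume $M>\|e_1\|_{C^n}$ and $c_1<1$, so that $\mathcal A_n$ contains a $C^n$ neighborhood of the unit circle.

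If $u$ is harmonic inside the curve and $u\circ X=f$, set $\Lambda_Xf=|X'|\,(\partial_{\boldsymbol n}u)\circ X$. By Green's identity, $\Lambda_X$ and $\mathcal R_X$ are symmetric on $L^2(\mathbb T)$. On the unit circle, $\mathcal R_{e_1}=0$.

Constants, including those in $\lesssim$ and $\asymp$, depend only on $n,M,c_1$ and the Sobolev index $\sigma$ of the data.

### 3.2 Boundary Integral Equations

Write $\operatorname{Op}(G)f(s)=\frac1{2\pi}\int_0^{2\pi}G(s,t)f(t)\,dt$. The double-layer and hypersingular operators are
$$\mathcal K=\operatorname{Op}\Big(\operatorname{Im}\frac{X'(t)}{X(t)-X(s)}\Big),\qquad \mathcal W=\partial\operatorname{Op}\big(\log|X(s)-X(t)|\big)\partial .$$
We use three classical facts, valid on $C^{1+\alpha}$ Jordan curves (Verchota, 1984; McLean, 2000): $\mathcal K1=\frac12$, the operator $I+2\mathcal K$ is invertible on $H^1$, and
$$\Lambda_X=2\mathcal W(I+2\mathcal K)^{-1}. \tag{2}$$

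## 4 Proposed Method

### 4.1 Decomposition of the DtN Maps

Define
$$\xi_u(s,t)=\frac{u(s)-u(t)}{e^{is}-e^{it}},\qquad \kappa_X=\frac{\partial_s\xi_X}{\xi_X},\qquad A_X=\operatorname{Op}(\operatorname{Re}\kappa_X),\quad B_X=\operatorname{Op}(\operatorname{Im}\kappa_X). \tag{3}$$
With the Hilbert transform $\mathcal H=-i\operatorname{sgn}D$, Appendix A shows that for $X\in\mathcal A_n$,
$$\mathcal R_X=2(A_X+\mathcal HB_X)(I-2B_X)^{-1}\partial,\qquad \|(I-2B_X)^{-1}\|_{0\to0}\le C. \tag{4}$$

### 4.2 Neural Approximation of the Remainder

Let $z_X$ and $\boldsymbol f$ be the samples of $X$ and $f$ at the $J$ nodes $2\pi j/J$, and let $I_J$ be trigonometric interpolation at these nodes. A PPDNO of rank $r$ consists of ReLU networks $\mathrm{MLP}_s:[0,2\pi]\to\mathbb R^r$ and $\mathrm{MLP}_X:\mathbb R^{2J}\to\mathbb R^{r\times J}$. It predicts
$$\mathcal N_{\theta,X}f(s)=\mathrm{MLP}_s(s)^\top\mathrm{MLP}_X(z_X)\boldsymbol f,\qquad \widehat\Lambda_{\theta,X}=|D|I_J+\mathcal N_{\theta,X}.$$
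Its *size* $W$ is the total number of nonzero weights, including biases. Let $\Theta_J(c)$ be the class of PPDNOs with $J$ nodes and
$$r\le J,\qquad W\le J\log^cJ,\qquad \text{depth}\le\log^cJ,\qquad |\text{weights}|\le\exp(\log^cJ).$$

Our network emulates the following operator. Fix a smooth even function $\chi$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. For $K$ a power of two, set $S_Kf=\sum_k\chi(k/K)\tilde f_ke_k$, where $\tilde f_k$ are the discrete Fourier coefficients of $f$ on $4K$ equispaced nodes.

Let $\sigma>1$, $\gamma=\min\{n,\sigma\}-1$, and $J=2^{L+2}$. For $0\le l\le L$, put
$$b_l=2^l,\qquad a_l=\min\big\{2^L,\ 2^{L-l+\lceil(2/\gamma)\log_2(l+1)\rceil}\big\},\qquad K_l=\max\{a_l,b_l\}.$$
With $E_0=S_1$, $E_l=S_{2^l}-S_{2^{l-1}}$, and $Y_l=S_{K_l}X$, define
$$\mathcal Q_X=\sum_{l=0}^LP_{a_l}\mathcal R_{Y_l}E_l. \tag{5}$$
Thus fine input scales are paired with coarse output scales, and each pair uses the geometry at its own resolution. All grids involved are contained in the $J$-point grid.

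### 4.3 Training Strategy

Let $\mu$ be any probability distribution on pairs $(X,f)$ with $X\in\mathcal A_n$ and $\|f\|_{H^\sigma}\le1$. For $N\ge2$ independent samples, the training loss is
$$\mathcal L_{\rm emp}(\theta)=\frac1N\sum_{i=1}^N\|\mathcal N_{\theta,X_i}f_i-\mathcal R_{X_i}f_i\|_{L^2}^2 .$$
By Theorem 5.1, all targets lie in a fixed ball of $L^2$. Let $\Pi$ be the projection onto that ball. It is used only in Theorem 5.4.

## 5 Theoretical Analysis

We begin with the regularity of the remainder, then treat rank, network size, and training. The proofs are in Appendix B.

**Theorem 5.1** (Mapping property at finite smoothness)**.** *Let $n>1$. For $X,Y\in\mathcal A_n$ and $K\ge1$,*
$$\|\mathcal R_X\|_{1\to0}\lesssim1,\qquad \|\mathcal R_X-\mathcal R_Y\|_{1\to0}\lesssim\|X-Y\|_{C^1},\qquad \|(I-P_K)\mathcal R_X\|_{1\to0}\lesssim K^{1-n}. \tag{6}$$
*Moreover, $\|\mathcal R_X\|_{\sigma\to\sigma+n-2}\lesssim1$ for $1-n<\sigma<1$. Both endpoints are allowed when $n$ is an integer.*

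The best error available to a geometry-independent trunk of rank $r$ is
$$\mathcal E_r^{\rm fix}(\sigma,p)=\inf_{\substack{V\subset L^p\\ \dim V\le r}}\ \sup_{X\in\mathcal A_n}\ \inf_{\substack{S:H^\sigma\to V\\ \text{linear}}}\|\mathcal R_X-S\|_{H^\sigma\to L^p}.$$
Define $\mathcal E_r^{\rm free}$ in the same way, but allow $V$ to depend on $X$.

**Theorem 5.2** (Exact low-rank rates)**.** *Let $n>1$, $\sigma\ge0$, and $\beta=n-2+\sigma>0$. For $r\ge1$,*
$$\mathcal E_r^{\rm free}(\sigma,2)\asymp r^{-\beta},\qquad \mathcal E_r^{\rm fix}(\sigma,2)\asymp r^{-\min\{\beta,\,n-1\}}.$$
*If also $\sigma\le1$ and $\beta>\frac12$, then $\mathcal E_r^{\rm free}(\sigma,\infty)\asymp\mathcal E_r^{\rm fix}(\sigma,\infty)\asymp r^{-\beta+1/2}$.*

In the two norms used by Ling et al., the exact exponents are therefore $n-2$ for $L^2\to L^2$ and $n-\frac52$ for $L^2\to L^\infty$. Our lower bound shows that their kernel assumption can hold only if $m\le n-\frac52$. Their exponent is thus at most $n-3$ for integer $n$, and their theorem, which needs $m\ge1$, does not apply when $n<\frac72$.

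Theorem 5.2 also identifies the cost of fixing the trunk. There is no loss in rate for $\sigma\le1$. For smoother data the fixed-trunk rate saturates at $r^{-(n-1)}$, while a geometry-dependent trunk continues to improve.

**Theorem 5.3** (Optimal full-map error)**.** *Let $n>1$, $\sigma>1$, and $\gamma=\min\{n,\sigma\}-1$.*

*(i) There are constants $c_\star,J_0$ such that, for every power of two $J\ge J_0$, some $\theta\in\Theta_J(c_\star)$ satisfies*
$$\sup_{X\in\mathcal A_n}\Big(\|\mathcal R_X-\mathcal N_{\theta,X}\|_{\sigma\to0}+\|\Lambda_X-\widehat\Lambda_{\theta,X}\|_{\sigma\to0}\Big)\lesssim J^{-\gamma}.$$

*(ii) Every PPDNO with $J\ge1$ nodes, rank $r\ge1$, and size $W\ge1$, whatever its depth and weights, satisfies*
$$\sup_{X\in\mathcal A_n}\|\Lambda_X-\widehat\Lambda_{\theta,X}\|_{\sigma\to0}\gtrsim J^{-\gamma}+r^{-(n-1)}+W^{-(n-1)}.$$

For $\sigma\ge n$, the smallest size $W(\varepsilon)$ that achieves a small uniform error $\varepsilon$ consequently satisfies
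$$\varepsilon^{-1/(n-1)}\lesssim W(\varepsilon)\lesssim\varepsilon^{-1/(n-1)}\log^{c_\star}(1/\varepsilon).$$
The same network has optimal rank and node count up to constants. For $1<\sigma<n$, the node count is optimal up to constants and the total $J+W$ is optimal up to logarithms.

**Theorem 5.4** (Training error)**.** *In the setting of Theorem 5.3(i), let $\widehat\theta$ minimize $\mathcal L_{\rm emp}$ over $\Theta_J(c_\star)$ up to $\eta_{\rm opt}$. There is a constant $c'$ such that, with probability at least $1-\delta$,*
$$\mathbb E_{(X,f)\sim\mu}\big\|\Lambda_Xf-|D|I_Jf-\Pi\mathcal N_{\widehat\theta,X}f\big\|_{L^2}^2\lesssim J^{-2\gamma}+\frac{J\log^{c'}\!J\,\log N+\log(1/\delta)}{N}+\eta_{\rm opt}.$$

For fixed $\delta$ and exact minimization, the choice $J\asymp N^{1/(2\gamma+1)}$ gives mean squared error $O(N^{-2\gamma/(2\gamma+1)})$ up to logarithms, uniformly in $\mu$. We do not claim that this rate in $N$ is optimal.

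## 6 Conclusion

Over $C^n$ curves and $H^n$ data, PPDNO approximates the Laplace DtN map with the optimal exponent $n-1$ in rank, nodes, and weights. The networks that attain it are deep and sparse and are analyzed in exact arithmetic. Whether gradient-based training finds them is not addressed.

The Helmholtz problem needs a separate analysis. On the unit circle, its exterior DtN symbol at frequency $j$ and wavenumber $k$ is $-|j|+k^2/(2|j|)+O(j^{-2})$. The remainder there has order exactly $-1$, so Theorems 5.1 and 5.2 do not carry over as stated.

## A Details of the Decomposition

This appendix collects elementary estimates and proves (4). Throughout, $\alpha=\min\{n-1,\frac12\}$.

**Sampling.** For $X\in\mathcal A_n$, fixed $\tau\ge n$, and $\sigma>1$,
$$\|X-S_KX\|_{C^1}\lesssim K^{1-n},\qquad \|S_KX\|_{C^\tau}\lesssim K^{\tau-n},\qquad \|I-S_K\|_{\sigma\to1}\lesssim K^{1-\sigma}. \tag{7}$$
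To see this, note that $|\sum_k\chi(k/K)e_k(t)|\lesssim K(1+K|t|)^{-2}$ for $|t|\le\pi$. Hence $S_K$ is uniformly bounded on $C^0$. It reproduces $Z=\chi(2D/K)X$, which obeys the standard mollifier bounds $\|X-Z\|_{C^j}\lesssim K^{j-n}$ for $j=0,1$ and $\|Z\|_{C^\tau}\lesssim K^{\tau-n}$. Bernstein's inequality applied to $S_KX-Z=S_K(X-Z)$ gives the first two estimates.

For the third, aliasing and Cauchy–Schwarz give, for $|k|\le K$,
$$|\tilde f_k-\hat f_k|^2\lesssim K^{-2\sigma}\sum_{p\ne0}|k+4Kp|^{2\sigma}|\hat f_{k+4Kp}|^2.$$
Multiply by $1+k^2$, sum, and add the tail $|k|>K/2$. The same argument gives $\|I-I_J\|_{\sigma\to1}\lesssim J^{1-\sigma}$.

By (7), $S_KX$ belongs to $\mathcal A_n':=\mathcal A_n(CM,c_1/2)$ for all large $K$. Our upper bounds hold for arbitrary class parameters, so they also apply to $\mathcal A_n'$.

**Kernel bounds.** The kernel $\xi_u$ is symmetric, and in a local lift
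$$\xi_u(s,t)=\frac{s-t}{e^{is}-e^{it}}\int_0^1u'(t+\vartheta(s-t))\,d\vartheta .$$
This gives the first of the bounds
$$|\partial_s^k\xi_u|\lesssim\|u\|_{C^{k+1}},\qquad |\partial_s^m\xi_u|\lesssim d^{-1}\|u\|_{C^m},\qquad |\partial_s\xi_u|\lesssim d^{\alpha-1}\|u\|_{C^{1+\alpha}}. \tag{8}$$
The second follows by differentiating $(e^{is}-e^{it})\xi_u=u(s)-u(t)$ a total of $m$ times in $s$. For $m=1$ this reads
$$(e^{is}-e^{it})\partial_s\xi_u=u'(s)-ie^{is}\xi_u=ie^{is}\big(\xi_u(s,s)-\xi_u(s,t)\big), \tag{9}$$
which gives the third.

Since $|\xi_X|\ge c_1$, we have $|\kappa_X|\lesssim d^{\alpha-1}$. By Schur's test, $A_X$ and $B_X$ are uniformly bounded on $L^2$, and as weakly singular operators they are compact. If curves converge in $C^1$ with uniform $C^{1+\alpha}$ and chord-arc bounds, their kernels $\kappa$ converge uniformly away from the diagonal. Schur's test then shows that the operators converge in norm. We call this the *continuity property*.

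**Proof of (4).** Factor $X(s)-X(t)=(e^{is}-e^{it})\xi_X$. On the unit circle, $\mathcal K=\frac12P_0$ and $\mathcal W=\frac12|D|$. Therefore
$$\mathcal K=\tfrac12P_0+B_X^*,\qquad 2\mathcal W=(\mathcal H+2A_X)\partial .$$
For smooth $X$, the identity $\partial_s(\partial_t\xi_X/\xi_X)=\partial_t(\partial_s\xi_X/\xi_X)$ and integration by parts give $\partial B_X^*=-B_X\partial$. This extends to $C^{1+\alpha}$ curves by (7) and the continuity property. Hence, on $H^1$,
$$\partial(I+2\mathcal K)=(I-2B_X)\partial. \tag{10}$$

Suppose $(I-2B_X)g=0$. From $\mathcal K1=\frac12$ we get $B_X^*1=0$, so $g$ has mean zero and $g=\partial\varphi$ with $\varphi\in H^1$. By (10), $(I+2\mathcal K)\varphi$ is constant. Since $I+2\mathcal K$ is injective and maps $1$ to $2$, $\varphi$ is constant and $g=0$. The Fredholm alternative shows that $I-2B_X$ is invertible.

The $C^1$ closure of $\mathcal A_n$ is compact and lies in $\mathcal A_{1+\alpha}(CM,c_1)$. By the continuity property, the inverses are uniformly bounded. Finally, (2) and (10) give $\Lambda_X=(\mathcal H+2A_X)(I-2B_X)^{-1}\partial$. Subtracting $|D|=\mathcal H\partial$ proves (4). □

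## B Proofs for the Theoretical Analysis

### B.1 Mapping Property of the Remainder Operator

Set $[G]=\|G\|_\infty+\|d^{1-\alpha}\partial_sG\|_\infty$. The next lemma is a form of the commutator estimates cited in Section 2. We include a standard square-function proof.

**Lemma B.1** (Commutator estimate)**.** *For smooth $u,G$ and each integer $m\ge1$,*
$$\|\operatorname{Op}(G\,\partial_s^m\xi_u)\|_{0\to0}\le C_m[G]\,\|u\|_{C^m}.$$

*Proof.* We have $|G(s,t)-G(t,t)|\lesssim[G]d^\alpha$. By (8), replacing $G(s,t)$ by $G(t,t)$ changes the kernel by $O([G]\|u\|_{C^m}d^{\alpha-1})$, which Schur's test controls. The factor $G(t,t)$ is a bounded multiplication of the input, so we may take $G=1$.

Summing geometric series gives
$$\xi_u=\sum_{j,k\ge0}\hat u_{j+k+1}e_j(s)e_k(t)-\sum_{j,k\ge1}\hat u_{1-j-k}e_{-j}(s)e_{-k}(t).$$
Differentiate $m$ times in $s$ and shift $k$ by one in each sum. It then suffices to prove
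$$\Big|\sum_{j\ge1,\,k\ge0}\Big(\frac j{j+k}\Big)^m\hat v_{j+k}\,a_jb_k\Big|\le C_m\|v\|_\infty\|a\|_{\ell^2}\|b\|_{\ell^2} \tag{11}$$
for smooth real $v$ and finitely supported $a,b$. Indeed, (11) can be applied to the real and imaginary parts of $u^{(m)}(\pm\,\cdot)$.

On $\mathbb T\times(0,\infty)$, define
$$F=\sum_j(jy)^ma_je^{-j(y+ix)},\qquad g=\sum_kb_ke^{-k(y+ix)},\qquad V=\sum_q\hat v_qe^{-|q|y+iqx}.$$
The sum in (11) equals $-\frac{2^{m+1}}{m!}\iint Fg\,\partial_yV$, and $\iint|F|^2/y=C_m\|a\|^2$. Since $g$ and $V$ are harmonic and $|V|\le\|v\|_\infty$,
$$\begin{aligned}\Delta(|g|^2V^2)&=2V^2|\nabla g|^2+2|g|^2|\nabla V|^2+8V\operatorname{Re}(\bar g\nabla g)\cdot\nabla V\\ &\ge|g|^2|\nabla V|^2-14V^2|\nabla g|^2\\ &\ge|g|^2|\nabla V|^2-7\|v\|_\infty^2\,\Delta|g|^2 .\end{aligned}$$
Both $w=|g|^2V^2$ and $w=|g|^2$ tend exponentially, with their derivatives, to nonnegative constants as $y\to\infty$. Integration by parts gives $\iint y\,\Delta w\le\int_{\mathbb T}w(\cdot,0)$. Hence
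$$\iint y|g|^2|\nabla V|^2\le8\|v\|_\infty^2\|b\|^2,$$
and Cauchy–Schwarz proves (11). □

**Lemma B.2** (Stability and frequency decay)**.** *For $X,Y\in\mathcal A_n$ and $K\ge1$,*
$$\|\operatorname{Op}(\kappa_X-\kappa_Y)\|_{0\to0}\lesssim\|X-Y\|_{C^1},\qquad \|(I-P_K)\operatorname{Op}(\kappa_X)\|_{0\to0}\lesssim K^{1-n}.$$
*If $n$ is an integer, then $\|\operatorname{Op}(\kappa_X)\|_{0\to n-1}\lesssim1$.*

*Proof.* For the first bound, (7) and the continuity property allow us to take $X,Y$ smooth. Let $u=X-Y$. By uniform boundedness we may assume that $\|u\|_{C^1}$ is small, so that $|\xi_u|\le\frac12|\xi_Y|$. Then
$$G=\int_0^1(\xi_Y+\vartheta\xi_u)^{-1}d\vartheta$$
satisfies $[G]\lesssim1$, and $G\xi_u$ is a logarithm of $\xi_X/\xi_Y$. Thus
$$\kappa_X-\kappa_Y=G\,\partial_s\xi_u+\xi_u\,\partial_sG.$$
Lemma B.1 bounds the first term and Schur's test bounds the second.

For the second bound, it suffices to take $K$ a large power of two. Put $m=\lceil n\rceil\ge2$, $Y=S_KX$, and $\xi=\xi_Y$. The kernel $\partial_s^{m-1}\kappa_Y$ is $\xi^{-1}\partial_s^m\xi$ plus a linear combination of products
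$$\xi^{-p}\,\partial_s^{k_1}\xi\cdots\partial_s^{k_p}\xi,\qquad p\ge2,\quad k_1\ge\dots\ge k_p\ge1,\quad \textstyle\sum_ik_i=m.$$
Lemma B.1 applies to the first term because $[\xi^{-1}]\lesssim1$.

In each product, $k_1\le m-1$, so $|\partial_s^{k_1}\xi|\lesssim\|Y\|_{C^m}$. If $m=2$, the remaining derivative is $O(d^{\alpha-1})$. If $m\ge3$, the remaining derivatives have order at most $m-2$ and are bounded by $C\|Y\|_{C^{m-1}}\lesssim1$. Schur's test and (7) now give
$$\|\operatorname{Op}(\kappa_Y)\|_{0\to m-1}\lesssim\|Y\|_{C^m}\lesssim K^{m-n}. \tag{12}$$
Hence $\|(I-P_K)\operatorname{Op}(\kappa_Y)\|_{0\to0}\lesssim K^{1-n}$. By the first bound and (7), replacing $Y$ by $X$ costs $O(K^{1-n})$. For integer $n$, let $K\to\infty$ in (12). □

*Proof of Theorem 5.1.* Lemma B.2 also holds for the conjugate kernel, hence for $A_X$ and $B_X$. Since $\mathcal H$ commutes with $P_K$, formula (4) and the resolvent identity give (6). For integer $n$, they also give the endpoint $\sigma=1$, and $\sigma=1-n$ follows by symmetry and duality.

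Let $\Delta_0=P_1$ and $\Delta_j=P_{2^j}-P_{2^{j-1}}$. By (6) and symmetry,
$$\|\Delta_j\mathcal R_X\Delta_k\|_{0\to0}\lesssim2^{j+k-n\max\{j,k\}}.$$
After multiplication by $2^{j(\sigma+n-2)-k\sigma}$, the right side becomes $2^{-(1-\sigma)(j-k)}$ for $j\ge k$ and $2^{-(\sigma+n-1)(k-j)}$ for $j<k$. When $1-n<\sigma<1$, this matrix is bounded on $\ell^2$. □

### B.2 Low-Rank Approximation of the Remainder Operator

The lower bounds come from an exact identity. The function $z^k$ is holomorphic, and the outward normal is $-iX'/|X'|$. Therefore $\Lambda_XX^k=DX^k$, or
$$\mathcal R_XX^k=-2|D|P_-X^k\qquad(k\ge1). \tag{13}$$
Apply this with $k=1$ to $X=e_1+v\in\mathcal A_n$. By (6) and $\mathcal R_{e_1}=0$,
$$\big\|\mathcal R_Xe_1+2|D|P_-v\big\|_{L^2}=\|\mathcal R_Xv\|_{L^2}\lesssim\|v\|_{C^1}^2. \tag{14}$$

*Proof of Theorem 5.2.* **Upper bounds.** For bounded $r$, take $S=0$. Otherwise choose a power of two $K\asymp r$ with $4K+2\le r$.

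If $\sigma\le1$, Theorem 5.1 gives $\|(I-P_K)\mathcal R_X\|_{\sigma\to0}\lesssim K^{-\beta}$. For $\beta>\frac12$, summing $\|\Delta_jg\|_\infty\lesssim2^{j/2}\|\Delta_jg\|_{L^2}$ over $2^j>K$ gives the $L^\infty$ bound $K^{1/2-\beta}$. The approximant $P_K\mathcal R_X$ has a fixed trunk.

If $\sigma>1$, the same approximant has error $O(K^{1-n})$. For a free trunk, take $S=\mathcal R_XP_K+P_K\mathcal R_X(I-P_K)$. Its rank is at most $4K+2$, and
$$\|\mathcal R_X-S\|_{\sigma\to0}=\|(I-P_K)\mathcal R_X(I-P_K)\|_{\sigma\to0}\lesssim K^{1-n}K^{1-\sigma}=K^{-\beta}.$$

**Lower bounds for arbitrary trunks.** Let $K=2r$ and $X=e_1+\epsilon e_{1-4K}$ with $\epsilon=cK^{-n}$. For small fixed $c$, we have $X\in\mathcal A_n$ and $2K\epsilon\le1$. For $K\le k<2K$,
$$X^k=\sum_{p=0}^k\binom kp\epsilon^pe_{k-4Kp},\qquad \binom kp\epsilon^p\le\frac1{p!}.$$
Thus $\|X^k\|_{H^\sigma}\lesssim K^\sigma$. The term $p=1$ in (13) gives
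$$\|\mathcal R_XX^k\|_{L^2}\ge2\epsilon k(4K-k)\ge4\epsilon K^2.$$
Different $k$ occupy different frequency classes modulo $4K$. Hence the $X^k$ are orthogonal in $H^\sigma$, and by (13) their images are orthogonal in $L^2$. On their $2r$-dimensional span we obtain
$$\|\mathcal R_Xf\|_{L^2}\gtrsim r^{-\beta}\|f\|_{H^\sigma}.$$
Any $S$ of rank at most $r$ vanishes on an $r$-dimensional subspace $F$ of this span. This proves the $L^2$ lower bound.

Let $g_1,\dots,g_r$ be an orthonormal basis of $\mathcal R_XF$, and choose $s_0$ with $\sum_i|g_i(s_0)|^2\ge r$. Then $g=\sum_i\overline{g_i(s_0)}g_i$ satisfies $\|g\|_\infty\ge\sqrt r\,\|g\|_{L^2}$. This proves the $L^\infty$ lower bound. Neither argument uses a restriction on $\beta$, and both apply to fixed trunks because $\mathcal E_r^{\rm fix}\ge\mathcal E_r^{\rm free}$.

**Saturation of a fixed trunk.** Let $\dim V\le r$. The squared norms of the projections onto $V$ of the $2r$ vectors $e_{-q}$, $2r<q\le4r$, sum to at most $r$. One of these vectors therefore has distance at least $1/\sqrt2$ from $V$. For that $q$, take $X=e_1+\epsilon e_{-q}$ with $\epsilon=cr^{-n}$ and $c$ small. By (14),
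$$\operatorname{dist}_{L^2}(\mathcal R_Xe_1,V)\ge\sqrt2\,q\epsilon-C(q\epsilon)^2\gtrsim r^{1-n}. \tag{15}$$
Since $\|e_1\|_{H^\sigma}\lesssim1$, this completes the proof. □

### B.3 Finite-Node Deterministic Error

From now on, $\lambda=\log J$ and $J$ is large. The choices in Section 4.2 give
$$2^{L/2}\le K_l\le2^L,\qquad a_lb_l\le J\lambda^{O(1)},\qquad (a_lb_l)^{-\gamma}\le2^{-L\gamma}\big(2^{-l\gamma}+(l+1)^{-2}\big). \tag{16}$$
In particular, every $Y_l$ belongs to $\mathcal A_n'$.

**Lemma B.3** (Hyperbolic-cross error)**.** *For $X\in\mathcal A_n$, $\|\mathcal R_X-\mathcal Q_X\|_{\sigma\to0}\lesssim J^{-\gamma}$.*

*Proof.* Since $\sum_lE_l=S_{2^L}$,
$$\mathcal R_X-\mathcal Q_X=\mathcal R_X(I-S_{2^L})+\sum_{l=0}^L\Big[(I-P_{a_l})\mathcal R_X+P_{a_l}(\mathcal R_X-\mathcal R_{Y_l})\Big]E_l .$$
By (6) and (7), the first term has norm $O(J^{1-\sigma})$. Since $K_l\ge a_l$, the bracket has $H^1\to L^2$ norm $O(a_l^{1-n})$. Also $\|E_l\|_{\sigma\to1}\lesssim b_l^{1-\sigma}$. The sum is therefore at most $C\sum_l(a_lb_l)^{-\gamma}\lesssim J^{-\gamma}$ by (16). □

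### B.4 Neural Approximation

A *circuit* is a directed acyclic graph whose gates are real inputs, constants, sums of two values, or products of two values. Its size is the number of gates. Complex numbers are stored as pairs. Call a circuit *tame* if its depth is $\lambda^{O(1)}$ and all its values on admissible inputs are bounded by $\exp(\lambda^{O(1)})$. Fix $q=\gamma+4$.

**Lemma B.4** (Fast evaluation of one column)**.** *Let $1\le K\le J$ and $|k|\le K$. There is a tame circuit of size $K\lambda^{O(1)}$ with the following property. Given the Fourier coefficients of any trigonometric polynomial $Y\in\mathcal A_n'$ of degree at most $K$, it computes all $\langle\mathcal R_Ye_k,e_j\rangle$, $|j|\le K$, with error at most $J^{-q}$.*

*Proof.* We first remove all divisions. Write $\xi=\xi_Y$, and choose a constant $b$ such that $c_1/2\le|\xi|\le b$ throughout the class. For an integer $p$, set
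$$\tilde\kappa=b^{-2}\,\bar\xi\,\partial_s\xi\sum_{i=0}^{p-1}\big(1-|\xi|^2/b^2\big)^i .$$
Then $\kappa_Y-\tilde\kappa=\kappa_Y(1-|\xi|^2/b^2)^p$. By Schur's test, $\tilde A=\operatorname{Op}(\operatorname{Re}\tilde\kappa)$ and $\tilde B=\operatorname{Op}(\operatorname{Im}\tilde\kappa)$ differ from $A_Y$ and $B_Y$ by $O(e^{-cp})$ in norm.

For large $p$, (4) shows that $U=I-2\tilde B$ satisfies $\|U\|,\|U^{-1}\|\le C_0$, with $C_0$ independent of $Y$. Hence $\|I-C_0^{-2}U^*U\|\le1-C_0^{-4}$, and
$$U_p=C_0^{-2}\sum_{i=0}^{p-1}(I-C_0^{-2}U^*U)^iU^*$$
differs from $U^{-1}$ by $O(e^{-cp})$. For a suitable $p=O(\lambda)$, it follows from (4) that
$$2(\tilde A+\mathcal H\tilde B)\,U_p\,\partial e_k \tag{17}$$
is within $J^{-q}$ of $\mathcal R_Ye_k$ in $L^2$.

We now compute (17) exactly. The kernel $\xi$ is a trigonometric polynomial of degree at most $K$ in each variable, so $\tilde\kappa$ has degree at most $2pK$ in each variable. All operators in (17) therefore preserve the space $\mathcal T$ of trigonometric polynomials of degree at most $2pK$. Apart from diagonal operations on Fourier coefficients and additions, (17) requires $O(p)$ applications of $\operatorname{Op}(\tilde\kappa)$, its conjugate, or their transposes. These act on functions $g\in\mathcal T$ with $\|g\|_{L^2}\lesssim pK$. The four cases are alike, so we treat the first.

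Let $Q$ be the power of two in $(4pK,8pK]$, and use the staggered grids $t_\nu=2\pi\nu/Q$ and $s_\nu=t_\nu+\pi/Q$. The trapezoidal rule on the $t$-grid integrates $\tilde\kappa(s,\cdot)g$ exactly. The values on the $s$-grid determine the result, whose Fourier coefficients are recovered by an FFT.

Put $w=(1-e^{i(t-s)})^{-1}$. On these grids, $|w|\le Q$. By (9),
$$\xi=e^{-is}w\,\big(Y(s)-Y(t)\big),\qquad \partial_s\xi=w\,\big(e^{-is}Y'(s)-i\xi\big).$$
Thus $\tilde\kappa$ is a fixed polynomial of degree $O(p)$, with coefficients bounded by $C^p$, in the nine quantities
$$e^{is},\ e^{-is},\ Y(s),\ \overline{Y(s)},\ Y'(s);\qquad w,\ \bar w;\qquad Y(t),\ \overline{Y(t)}.$$
It has $O(p^9)$ monomials. Each is a function of $s$, times a fixed function of $s-t$, times a function of $t$. Its grid matrix is therefore a circulant matrix between two diagonal matrices.

The grid values of $Y$, $Y'$, and $g$ are obtained by FFT. Each monomial is then applied by FFT with $O(Q(p+\log Q))$ gates and depth $O(p+\log Q)$. All values are at most $(CQ)^{Cp}=\exp(O(\lambda^2))$. Summing over the monomials and the $O(p)$ applications proves the lemma. □

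**Lemma B.5** (ReLU emulation)**.** *A tame circuit of size $S$ can be approximated on its admissible inputs, with error $J^{-q}$ in each output, by a ReLU network of size $S\lambda^{O(1)}$, depth $\lambda^{O(1)}$, and weights bounded by $\exp(\lambda^{O(1)})$.*

*Proof.* Let the circuit have depth $h$ and values bounded by $b\ge1$. For $0<\eta<1$, the construction of Yarotsky (2017, Proposition 3) approximates multiplication on $[-b-1,b+1]^2$ within $\eta$. It has size and depth $O(1+\log(b/\eta))$ and weights $O(b^2)$. Substitute it for every product gate.

As long as the errors are at most one, the largest error $\delta_i$ up to depth $i$ satisfies $\delta_i\le(2b+1)\delta_{i-1}+\eta$. Choose $\eta=J^{-q}(2b+2)^{-h}$. Induction gives $\delta_i\le(2b+2)^i\eta\le J^{-q}$, and $\log(b/\eta)=\lambda^{O(1)}$.

Values are carried between layers by $x=\operatorname{ReLU}(x)-\operatorname{ReLU}(-x)$. This multiplies the size by at most a constant times the depth. □

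*Proof of Theorem 5.3(i).* Take as exact trunk the $r=2^{L+1}+1\le J$ functions $1,\cos js,\sin js$ with $1\le j\le2^L$. Let $T(X)\in\mathbb R^{r\times J}$ be the matrix that sends $\boldsymbol f$ to the coefficients of $\mathcal Q_Xf$ in this basis. By (5), (6), and Bernstein's inequality, its entries are $O(J)$.

Fix $l$ and compute the coefficients of $Y_l$ from $z_X$ by FFT. Since $E_l=P_{b_l}E_l$, we need the Fourier matrix of $P_{a_l}\mathcal R_{Y_l}P_{b_l}$. If $b_l\le a_l$, compute its $2b_l+1$ columns by Lemma B.4. Otherwise compute its $2a_l+1$ rows, using the same lemma and the symmetry of $\mathcal R_{Y_l}$. In either case the cost is
$$\min\{a_l,b_l\}\,K_l\,\lambda^{O(1)}=a_lb_l\,\lambda^{O(1)}\le J\lambda^{O(1)}.$$
Composition with $E_l$ takes at most two FFTs of length $O(b_l)$ per row. It produces a block with $2a_l+1$ rows and $4b_l$ columns, which we convert to the real basis.

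Adding the $L+1$ blocks gives a tame circuit of size $J\lambda^{O(1)}$ that computes $T(X)$ with entrywise error $O(\lambda J^{-q})$. Entries outside the blocks vanish identically and need no weights. Lemma B.5 turns this circuit into $\mathrm{MLP}_X$.

For the trunk, a Taylor polynomial of degree $O(\lambda)$ approximates $e^{is}$ on $[0,2\pi]$ within $J^{-q-2}$. Its first $2^L$ powers approximate the functions $e^{ijs}$ within $J^{-q}$. They are computed with $O(J)$ products and depth $O(\lambda)$. Lemma B.5 gives $\mathrm{MLP}_s$.

The resulting $\theta$ lies in $\Theta_J(c_\star)$ for a suitable $c_\star$. Summing the errors of the $rJ$ terms in the prediction gives
$$\|\mathcal Q_Xf-\mathcal N_{\theta,X}f\|_{L^\infty}\lesssim J^{3-q}\|f\|_\infty\lesssim J^{-\gamma}\|f\|_{H^\sigma}.$$
Lemma B.3 now bounds the remainder error. The full map has the additional error $\||D|(I-I_J)\|_{\sigma\to0}\lesssim J^{1-\sigma}\le J^{-\gamma}$. □

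### B.5 Lower Bounds for the Full Map

*Proof of Theorem 5.3(ii).* For every $X$, the function $\widehat\Lambda_{\theta,X}e_1-e_1$ lies in the span of the trunk functions and $|D|I_Je_1-e_1$. This space is independent of $X$ and has dimension at most $r+1$. By (15), the error is at least $cr^{1-n}$.

Next, take any set of at most $k$ points of $\mathbb T$, with $k\ge1$. Divide $\mathbb T$ into $2k$ equal arcs. At least $k$ of them contain none of the points in their interior. Place a rescaled copy of a fixed smooth real bump, of height one, inside each of $k$ such arcs. The sum $\phi$ vanishes at the given points and satisfies
$$\|\phi\|_{C^n}\lesssim k^n,\qquad \|\phi\|_{H^\sigma}\lesssim k^\sigma,\qquad \|\phi\|_{C^1}\asymp\|\phi'\|_{L^2}\asymp k.$$
For integer orders these bounds follow by scaling, and for other orders by interpolation.

The geometry network depends on the values of $X$ at no more than $k=\min\{J,W\}$ nodes, since each node it uses needs a nonzero first-layer weight. Choose $\phi$ to vanish at those nodes and put $X=e_1+ck^{-n}\phi$. For small $c$, this curve lies in $\mathcal A_n$ and receives the same prediction as the circle. Since $\phi$ is real, $\|2|D|P_-\phi\|_{L^2}=\sqrt2\,\|\phi'\|_{L^2}$. For $c$ small enough, (14) therefore gives
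$$\|(\Lambda_X-\Lambda_{e_1})e_1\|_{L^2}=\|\mathcal R_Xe_1\|_{L^2}\gtrsim k^{1-n}.$$
On one of the two curves, the error is thus at least $c'(J^{1-n}+W^{1-n})$.

Finally, take $k=J$ and let $\phi$ vanish at all nodes. The prediction for the datum $\phi$ is zero, whereas $\|\Lambda_{e_1}\phi\|_{L^2}=\|\phi'\|_{L^2}\gtrsim J^{1-\sigma}\|\phi\|_{H^\sigma}$. Combining the three bounds proves the claim. □

### B.6 Training Residual and Full-Map Error

*Proof of Theorem 5.4.* Let $b$ be the radius of the ball defining $\Pi$, and set
$$\ell_\theta(X,f)=\|\Pi\mathcal N_{\theta,X}f-\mathcal R_Xf\|_{L^2}^2\in[0,4b^2].$$
Projection does not increase the distance to the target. The empirical mean of $\ell_\theta$ is therefore at most $\mathcal L_{\rm emp}(\theta)$.

After unused hidden neurons are deleted, the class $\Theta_J(c_\star)$ has at most $\exp(J\lambda^{O(1)})$ architectures and sparsity patterns. All network inputs are bounded. Each affine layer has $\ell^\infty$ operator norm and bias at most $\exp(\lambda^{O(1)})$, and there are $\lambda^{O(1)}$ layers. Changing one layer at a time shows that, for a fixed pattern, $\ell_\theta$ is $\exp(\lambda^{O(1)})$-Lipschitz in the weights, uniformly in $(X,f)$. Discretizing the weights gives a uniform $1/N$-net $\mathcal F$ of the losses with
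$$\log|\mathcal F|\le J\lambda^{O(1)}\log N.$$

If $Z\in[0,1]$ has mean $m$, then $\mathbb Ee^{-Z}\le1-m/2\le e^{-m/2}$. By Markov's inequality, the average $\bar Z$ of $N$ independent copies satisfies $\mathbb P(m>2\bar Z+2x/N)\le e^{-x}$. Apply this to $\ell/(4b^2)$ for each $\ell\in\mathcal F$, with $x=\log(|\mathcal F|/\delta)$. With probability at least $1-\delta$, simultaneously for all $\theta$,
$$\mathbb E_\mu\ell_\theta\le2\mathcal L_{\rm emp}(\theta)+\frac{8b^2\log(|\mathcal F|/\delta)+3}{N}.$$
Theorem 5.3(i) gives $\mathcal L_{\rm emp}(\widehat\theta)\le CJ^{-2\gamma}+\eta_{\rm opt}$. Adding the principal-part error $\||D|(I-I_J)f\|_{L^2}^2\lesssim J^{-2\gamma}$ completes the proof. □
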